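\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\vex}{\operatorname{vex}}
\newcommand{\PN}{\mathrm{PPAD}^{\mathrm{NP}}}
\title{Joint Plans, Myopic Equilibria and the Complexity of\\ Repeated Games of Incomplete Information on One Side}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:} Two players repeat a finite game for ever. They observe each other's moves, and only one of them knows the payoff matrices. How hard is it to find an equilibrium? We prove that finding an $\eps$-approximate joint plan equilibrium of the undiscounted game is complete for $\PN$, the class of Brouwer fixed point problems whose map is evaluated with an NP oracle. So is finding the opening moves of an arbitrary $\eps$-Nash equilibrium of a Neyman game, in which a fixed number $n\ge1$ of initial stages also carry weight. The upper bounds allow $\eps$ to be written in binary, and the lower bounds hold for inverse polynomial $\eps$. For the purely undiscounted game the lower bound concerns joint plans only. Each upper bound comes from a single myopic equilibrium, with no theorem of Borsuk-Ulam type.

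{\bf Key words:} Repeated games, joint plans, myopic equilibria, fixed points, total search problems

\section{Introduction}

Consider two players and a finite list of bimatrix games. Nature draws one game from the list and shows it to Player One alone. It is then played infinitely often, with the moves made public, and each player cares about the long-run average payoff. Aumann, Maschler and Stearns proposed a simple form for an equilibrium, the {\em joint plan}: Player One sends one signal, each signal leads to an agreement on future play, and threats protect the agreement (see Aumann and Maschler (1995)). That such an equilibrium always exists was shown by Sorin (1983) for two states and by Simon, Spie\.z and Toru\'nczyk (1995) in general. Given the matrices, how does one find it?

Our starting point is Simon, Spie\.z and Toru\'nczyk (2018). Answering a question of A. Neyman, they show that an equilibrium still exists when finitely many initial stages are given positive weight. They stress that the two parts of such a {\em Neyman game} are solved by different principles: Brouwer's theorem for the initial stages, and a relative of the Borsuk-Ulam theorem for the rest. They doubt that the two arguments can be merged. Instead they introduce {\em myopic equilibria}, which let them use the undiscounted game as a black box.

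Complexity theory gives an exact meaning to the question of which principle an existence theorem needs. Brouwer's theorem corresponds to the class PPAD, and so do Nash equilibria of finite games (Papadimitriou (1994); Daskalakis, Goldberg and Papadimitriou (2009); Chen, Deng and Teng (2009)). The Borsuk-Ulam theorem corresponds to the class PPA (Aisenberg, Bonet and Buss (2020)). Where do these repeated games belong?

We show that they correspond to Brouwer's theorem for maps evaluated with an NP oracle. Finding an approximate joint plan equilibrium is $\PN$-complete. The same is true of approximate equilibria of Neyman games, and there the lower bound applies to every approximate Nash equilibrium, whatever its form.

Why should a fixed point be enough? The difficulty is that a useful signal must usually reveal something, whereas a fixed point argument is content with a signal that reveals nothing. We attach to each proposed payoff vector of Player One a direction separating the prior from the posteriors compatible with that vector. If no such direction exists, we have a joint plan. These directions define the payoffs of an auxiliary agent who chooses a posterior. Two more agents choose moves, and any myopic equilibrium of the three locates a joint plan. The initial stages of a Neyman game only add more agents.

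Why is nothing less enough? A splitting of the prior behaves like a market. The states are goods, the prior is the supply, and Player One's payoffs are prices. A zero-sum game acts as a buyer who solves an NP-hard optimisation problem. A small non-zero-sum part then forces the output of this buyer's computation to equal its input.

With complete information, a two-player undiscounted game can be solved in polynomial time (Littman and Stone (2005)), while patient repeated games with three players are PPAD-hard (Borgs et al.\ (2010)). The closest result for our model is that of Mannor and Tsitsiklis (2009), who proved that it is NP-hard to decide approachability, the property on which Player Two's threats rest. Total search problems above NP are studied by Kleinberg et al.\ (2021). Existence results for our games have been strengthened by Simon, Spie\.z and Toru\'nczyk (2002, 2020), through the spanning property, and by Neyman (2026), who obtains robust equilibria. We know of no earlier determination of the complexity of finding these equilibria.

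Section 2 defines the problems. Section 3 proves the upper bounds. Section 4 builds the market, and Section 5 embeds it in both kinds of game. Section 6 draws consequences and says what is left open.

\section{Joint plans and myopic equilibria}

A game has a finite set $K$ of states, a prior $p\in\Delta(K)$, and finite sets $I,J$ of moves, each with at least two elements. In state $k$ the players' payoff matrices are $A^k$ and $B^k$. All data are rational and payoffs lie in $[-1,1]$. For $\gamma\in\Delta(I\times J)$ let $\gamma A\in\R^K$ be the vector of expected payoffs in the various states, and likewise $\gamma B$. For $\gamma=x\otimes\tau$ we write $xA\tau$ and $xB\tau$. Put
$$a^*(q)=\max_x\min_\tau\ q\cdot xA\tau,\qquad b^*(q)=\min_x\max_\tau\ q\cdot xB\tau ,$$
and let $\vex b^*$ be the largest convex function below $b^*$. These functions extend homogeneously to $\R^K_+$ and are $1$-Lipschitz for $\|\cdot\|_1$. We write $y\succeq f$ if $y\cdot q\ge f(q)$ for all probability vectors $q$.

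Two classical facts supply the threats. If $y\succeq a^*$, Player Two has a strategy that holds Player One's expected average payoff to $y^k+o(1)$ in every state $k$, uniformly over her strategies (Blackwell (1956)). If his belief is $r$, she can hold his expected average payoff to $\vex b^*(r)$ (Aumann and Maschler (1995)).

In a {\em Neyman game} each player gives non-negative weights, of sum at most $1$, to the first $n$ stages. The remaining weight goes to the limit of the expected average payoffs. A pair of behaviour strategies is an {\em $\eps$-equilibrium} if these limits exist and no deviation, evaluated with the upper limit, gains more than $\eps$. The undiscounted game is the case $n=0$.

{\bf Definition.} An {\em $\eps$-plan} at $p$ consists of $y\in\R^K$ and finitely many {\em signals} $(\mu_s,\gamma_s)\in\R^K_+\times\Delta(I\times J)$ with $\sum_s\mu_s=p$, such that
\begin{itemize}
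\item[(P1)] $y\succeq a^*$, and $\gamma_sA\le y$ for all $s$;
\item[(P2)] $\sum_s\mu_s\cdot(y-\gamma_sA)\le\eps$;
\item[(P3)] $\sum_s\big(\vex b^*(\mu_s)-\mu_s\cdot\gamma_sB\big)^+\le\eps$.
\end{itemize}

For $\eps=0$ these are the usual conditions for a joint plan equilibrium. In state $k$ Player One sends $s$ with probability $\mu_s^k/p^k$, coded in finitely many moves. The players then follow a fixed sequence of moves with frequencies $\gamma_s$, under the two threats. She cannot get more than $y^k$ in state $k$, and after $s$ he cannot get more than the larger of his agreed payoff and his threat level. So an $\eps$-plan is an $\eps$-equilibrium of the undiscounted game.

We note two simple properties. By Carath\'eodory's theorem, $|K|+2$ signals suffice, without changing $y$. If $y\le6\cdot\one$, rescaling the masses in each state turns an $\eps$-plan at $p$ into an $(\eps+7\|p-p'\|_1)$-plan at $p'$ with the same $y$. (Mass for a state of probability zero is added to any one signal.)

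We study two search problems. In both, $\eps\in(0,1]$ is part of the input.

{\sc Joint Plan}: given an undiscounted game, find a rational $\eps$-plan.

{\sc Neyman}$_n$, for fixed $n\ge1$: given a Neyman game with $n$ weighted stages, find rational behaviour strategies for those stages that extend to an $\eps$-equilibrium.

An instance of {\sc End of Line} is a pair of circuits $S,P$ mapping bit strings to bit strings of the same length, with $P(0)=0\ne S(0)$. One must find $v$ with $P(S(v))\ne v$ or $S(P(v))\ne v\ne0$. If the circuits may contain gates that decide satisfiability (SAT), the search problems reducible to it in polynomial time form the class $\PN$. In proving membership we may use the oracle to translate a solution back, since the circuits can append that translation to every vertex.

{\bf Definition.} Let $X=\prod_a\Delta(I_a)$, with one factor for each of finitely many agents, and let $W:X\to\prod_a\R^{I_a}$ assign a payoff to each action. A point $\xi\in X$ is a {\em $\delta$-myopic equilibrium} if $\xi^a\cdot W^a(\xi)\ge\max_iW_i^a(\xi)-\delta$ for every agent $a$.

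For $\delta=0$ this is the concept of Simon, Spie\.z and Toru\'nczyk (2018), and the next proof uses their fixed point map. Call $W$ {\em admissible} if it is computable at rational points in polynomial time with an NP oracle, and its norm and Lipschitz constant are at most $2^{\rm poly}$. Here $\rm poly$ stands for a known polynomial in the input length.

\begin{lemma}
Finding a $\delta$-myopic equilibrium of an admissible $W$, with $\delta$ in binary, is in $\PN$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the nearest point retraction onto $X$, which is computable in polynomial time. Consider the map $\zeta\mapsto\Pi(\Pi\zeta+W(\Pi\zeta))$ of the unit cube containing $X$. Finding an approximate fixed point of a Lipschitz map of a cube reduces to {\sc End of Line}, and the reduction uses the map only as a subroutine (Papadimitriou (1994)).

If $\zeta$ is moved by at most $\delta'$, then $\xi=\Pi\zeta$ is within $\delta'$ of $\xi'=\Pi(\xi+W(\xi))$. For all $\xi''\in X$ we have $(\xi+W(\xi)-\xi')\cdot(\xi''-\xi')\le0$. Hence $W(\xi)\cdot(\xi''-\xi)\le\delta'(\operatorname{diam}X+\|W(\xi)\|_2)$, which is at most $\delta$ for suitable $\delta'=2^{-\rm poly}$.
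\end{proof}

\section{One fixed point for the whole game}

We use the triangulation of a cubical grid due to Kuhn (1960). The simplex containing a point, and the barycentric coordinates of the point, are found by sorting. So the piecewise linear interpolation of a computable function on the grid is computable.

\begin{lemma}
Given a game, a prior $p$ and $\eps$, there are an admissible $W_p$ on $X=\Delta(K)\times\Delta(I)\times\Delta(J)$ and $\delta=2^{-\rm poly}$ with the following property. From any rational $\delta$-myopic equilibrium of $W_p$ one can compute, in polynomial time with an NP oracle, an $\eps$-plan at $p$ with $y\in[-1,6]^K$.
\end{lemma}

The proof retains one idea from Simon, Spie\.z and Toru\'nczyk (1995): the corners of the set $\{y:y\succeq a^*\}$ have smaller dimension than the simplex of beliefs.

\begin{proof}
Duplicating the state if there is only one, write $K=\{0,\dots,d\}$ with $d\ge1$. Let $\eta$ be the largest power of $1/2$ below $\eps/(100|K|)$, and put $\eta'=10|K|\eta$. Replace $p$ by $(1-2|K|\eta)p+2\eta\one$, so that every $p^k\ge2\eta$. Undoing this at the end costs at most $28|K|\eta$.

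Let $Q\subset\Delta(K)$ be a rational grid, containing the vertices, that is $\eta$-dense for $\|\cdot\|_1$. Define
$$\phi(z)=\max_{q\in Q}\ \big(a^*(q)-q\cdot z\big),\qquad z\in\R^K,$$
and let $q(z)$ be the lexicographically first maximiser. Both are computable by binary search with the oracle. The function $\phi$ is $1$-Lipschitz for $\|\cdot\|_\infty$, and $\phi(z+t\one)=\phi(z)-t$. Let $E=\{z:z^0=0\}$ and $\bar z=z-z^0\one\in E$.

a) {\em Separating directions.} For $g\in E\cap\eta\mathbb Z^K$ put $y_g=g+\phi(g)\one$. Then $\phi(y_g)=0$, so $y_g\ge-\one$. If some $y_g^k\ge5$, take the first such $k$ and put $v(g)=-e_k$.

Otherwise let $L(g)$ be the set of $r\in Q$ for which some $\gamma$ satisfies
$$\gamma A\le y_g+\eta'\one,\qquad r\cdot(y_g-\gamma A)\le\eta',\qquad r\cdot\gamma B\ge b^*(r)-\eta' .$$
Membership in $L(g)$ is a linear program. Thus the NP oracle provides a separation oracle for the system
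$$v\in[-1,1]^K,\qquad v\cdot(r-p)\ge2\eta\quad\text{for all }r\in L(g).$$
The ellipsoid method either finds a solution, which we call $v(g)$, or finds polynomially many of the constraints that are already inconsistent (Gr\"otschel, Lov\'asz and Schrijver (1988, Chapter 6)). In the second case we call $g$ {\em successful} and put $v(g)=0$.

A successful $g$ gives a plan. By the minimax theorem, some convex combination $\sum_s\lambda_sr_s$ of the points found is within $2\eta$ of $p$ for $\|\cdot\|_1$. Take $\mu_s=\lambda_sr_s$, the corresponding $\gamma_s$, and $y=y_g+\eta'\one$. We have $y\succeq a^*$ because $\phi(y_g)=0$, $\|y_g\|_\infty\le5$ and $Q$ is $\eta$-dense. This is a $2\eta'$-plan at $\sum_s\mu_s$. Moving it to the original prior gives an $\eps$-plan.

b) {\em General position.} Extend $v$ piecewise linearly to $E$, and put
$$V(z)=v(\bar z)+(0,\rho,\rho^2,\dots,\rho^d).$$
We claim that $\rho\le\eta/2$ and $\delta_1$, both of the form $2^{-\rm poly}$, can be chosen so that for $\|z\|_\infty\le15$
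\begin{equation}\label{gen}
\max_kV^k(z)-\min_kV^k(z)\le\delta_1\ \Longrightarrow\ q(\cdot)\text{ is constant on }\{z':\|z'-z\|_\infty\le\delta_1\}.
\end{equation}
If $q(\cdot)$ is not constant on this ball, then at some point $z'$ of the ball two members of $Q$ are both maximisers. So $\bar z'$ lies on a hyperplane of $E$ whose equation has polynomial bit length. On a simplex containing $\bar z'$ the map $\bar v$ is affine from $E$ to $E$, again with polynomial bit length. Therefore $\bar v(\bar z')$ satisfies an equation
$$c_0+\sum_{k=1}^dc_k\bar v^k=0$$
with integer coefficients, not all zero, bounded by some $C=2^{\rm poly}$. This $C$ does not depend on $z'$ or $\rho$.

If $\rho\le1/(4C)$, the first non-zero term of $c_0-\sum_kc_k\rho^k$ dominates the rest, so this sum has absolute value at least $\rho^d/2$. It follows that $\|\bar V(z')\|_\infty\ge\rho^d/(2dC)$. Since $V$ has Lipschitz constant $O(|K|/\eta)$, (\ref{gen}) holds for small enough $\delta_1$.

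Let $\tilde q$ be the piecewise linear interpolation of $q(\cdot)$ on the grid $\delta_1\mathbb Z^K$.

c) {\em The three agents.} For $(r,x,\tau)\in X$ define
$$\sigma^k=14\,(1-r^k/\eta)^+,\qquad z=xA\tau+\sigma,\qquad \theta=\min\{1,(\phi(z)/\eta-1)^+\},$$
$$U=\theta V(z)+(1-\theta)(r-p).$$
Note that $z\in[-1,15]^K$, $\phi(z)\le2$ and $r\cdot\sigma\le4|K|\eta$. The payoffs $W_p$ are
$$-U^k\ \text{ for }k\in K,\qquad \tilde q(z)\cdot e_iA\tau\ \text{ for }i\in I,\qquad r\cdot xBe_j\ \text{ for }j\in J .$$
They are admissible. Put $\delta=\min\{\eta\delta_1/2,\ \eta^2/(2|K|)\}$, let $(r,x,\tau)$ be a $\delta$-myopic equilibrium, and let $\gamma=x\otimes\tau$. The conditions of the first and third agents give
\begin{equation}\label{two}
U\cdot(r-p)\le\delta,\qquad r\cdot\gamma B\ge b^*(r)-\delta .
\end{equation}
If a vertex $g$ of the simplex containing $\bar z$ is successful, we are done. Assume that none is.

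d) {\em If $\phi(z)\ge0$, and either $\phi(z)\le2\eta$ or $\min_kr^k\le\eta/2$, then $V(z)\cdot(r-p)\ge\eta/2$.}

As $\rho\le\eta/2$, it suffices to show that $v(g)\cdot(r-p)\ge\eta$ for each vertex $g$. We have $\|y_g-z-\phi(z)\one\|_\infty\le2\eta$.

Suppose first that $v(g)=-e_k$ because $y_g^k\ge5$. Then $z^k>1$, so $\sigma^k>0$ and $r^k<\eta$. Hence $v(g)\cdot(r-p)=p^k-r^k\ge\eta$. This covers every vertex when some $r^k\le\eta/2$, for then $z^k\ge6$.

In the remaining case all coordinates of $y_g$ are below $5$, and $0\le\phi(z)\le2\eta$. Take $r'\in Q$ within $\eta$ of $r$. Then $\gamma A\le y_g+2\eta\one$ and $r'\cdot(y_g-\gamma A)\le4|K|\eta+10\eta$. By (\ref{two}), $r'\cdot\gamma B\ge b^*(r')-3\eta$. So $r'\in L(g)$, and $v(g)\cdot(r-p)\ge2\eta-\eta$.

e) {\em Conclusion.} Suppose that $\phi(z)>2\eta$. Then $U=V(z)$, and d) and (\ref{two}) force all $r^k>\eta/2$. The first agent's condition now shows that the coordinates of $V(z)$ differ by at most $2\delta/\eta\le\delta_1$. By (\ref{gen}), $\tilde q(z)=q(z)$. Call this point $q$. The second agent's condition gives
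$$q\cdot z\ge q\cdot xA\tau\ge\max_i\,q\cdot e_iA\tau-\delta\ge a^*(q)-\delta .$$
So $\phi(z)\le\delta$, a contradiction.

Thus $\phi(z)\le2\eta$. Since d) applies whenever $\theta>0$, (\ref{two}) gives $\theta\eta/2+(1-\theta)\|r-p\|_2^2\le\delta$. Hence $\theta\le1/2$ and $\|r-p\|_1\le\eta$. So $\sigma=0$ and $z=\gamma A$. The single signal $(p,\gamma)$, with $y=\gamma A+4\eta\one$, is a $4\eta$-plan, and we move it to the original prior.
\end{proof}

Lemmas 1 and 2 give the first upper bound.

\begin{theorem}
{\sc Joint Plan}, with $\eps$ in binary, is in $\PN$.
\end{theorem}

{\bf Remark.} Let $\eps\to0$, keeping at most $|K|+2$ signals. A limit point is an exact joint plan equilibrium. So Lemma 2 also derives the existence theorem of 1995 from Brouwer's theorem.

\begin{theorem}
For every fixed $n$, {\sc Neyman}$_n$, with $\eps$ in binary, is in $\PN$. The reduction also yields the rest of the $\eps$-equilibrium, as a lottery over plans after each history of length $n$.
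\end{theorem}

\begin{proof}
Let $\eps_1=\eps/(Cn)$ for a large absolute constant $C$. We use Lemma 2 with accuracy $\eps_1$.

a) {\em Continuous payoffs for a fixed prior.} Triangulate $\Delta(K)$ by Kuhn's rule in the coordinates given by partial sums, with simplices of $\|\cdot\|_1$-diameter at most $\eps_1$. One $\delta$ serves in Lemma 2 for all vertices $p'$.

For a vertex $p'$ and rational $\xi\in X$, run the procedure of Lemma 2. Record the vector $y$ and Player Two's payoff $b=\sum_s\mu_s\cdot\gamma_sB$, or zeros if the procedure gives no plan. Interpolate these records on a grid in $X$, by Kuhn's rule in each of the three factors. Choose the grid so fine that the vertices used at a $\delta/2$-myopic equilibrium of $W_{p'}$ are $\delta$-myopic equilibria. We obtain a bounded map $Y_{p'}:X\to\R^K\times\R$ with Lipschitz constant $2^{\rm poly}$. At a $\delta/2$-myopic equilibrium its value is a convex combination of payoffs of $\eps_1$-plans at $p'$.

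b) {\em Variable priors.} Colour each vertex of $\Delta(K)$ by the sum of its integer grid coordinates modulo $|K|$. Every full simplex has one vertex of each colour. For a belief $p$, let $p[c]$ be the vertex of colour $c$ of its simplex, and $\kappa_c(p)$ the barycentric weight of that vertex. The maps
$$(p,\xi)\mapsto\kappa_c(p)W_{p[c]}(\xi),\qquad (p,\xi)\mapsto\kappa_c(p)Y_{p[c]}(\xi)$$
have Lipschitz constant $2^{\rm poly}$, since $p[c]$ changes only where its weight is zero.

c) {\em The agents.} For each public history of length less than $n$, take one agent for Player Two and one for Player One in each state. Perturb each of their mixed moves by giving weight $\eps_1$ to the uniform distribution. Every history $h$ of length $n$ then has a posterior $p_h$, which depends only on Player One's agents.

For each such $h$ and each colour $c$, add three agents with joint strategy $\xi_{h,c}\in X$ and payoffs $\kappa_c(p_h)W_{p_h[c]}(\xi_{h,c})$. Put
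$$(y_h,b_h)=\sum_c\kappa_c(p_h)\,Y_{p_h[c]}(\xi_{h,c}).$$
Truncate the game after stage $n$, replacing the long-run payoffs after $h$ by $y_h^k$ and $b_h$. For an agent of the first $n$ stages, the payoff of a move is its player's expected payoff in the truncated game, conditional on the agent's information and on that move. All these payoffs are admissible, because of the perturbation. By Lemma 1, finding an $\eps_1\delta/(2|K|)$-myopic equilibrium of all the agents is in $\PN$.

d) {\em The equilibrium.} At such a point, if $\kappa_c(p_h)\ge\eps_1/|K|$ then $\xi_{h,c}$ is a $\delta/2$-myopic equilibrium of $W_{p_h[c]}$. The other colours have total weight at most $\eps_1$. Move the resulting plans to the prior $p_h$. Up to $O(\eps_1)$, the pair $(y_h,b_h)$ is then a convex combination, with dyadic weights, of payoffs of $O(\eps_1)$-plans at $p_h$.

After $h$, let the players choose among these plans by a jointly controlled lottery (Aumann and Maschler (1995)). Each announces independent uniform bits and the bits are added modulo $2$, so that neither player alone can affect the result. Up to $O(\eps_1)$, Player One then gets $p_h\cdot y_h$ on average and cannot exceed $y_h^k$ in state $k$. Up to $O(\eps_1)$, Player Two gets $b_h$ and cannot exceed it. His earlier deviations do not change $p_h$.

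Each perturbed mixed move in the first $n$ stages is $O(\eps_1)$-optimal in the truncated game. By backward induction, no deviation in the whole game gains more than $O(n\eps_1)\le\eps$.
\end{proof}

\section{A market with an NP oracle}

Fix an instance of {\sc End of Line} with SAT gates. From now on ``polynomial'' refers to its size.

We use the following theorem of Rubinstein (2018), which builds on Hirsch, Papadimitriou and Vavasis (1989). There are constants $L,\delta_0>0$ such that each instance determines a map $F:[0,1]^d\to[0,1]^d$, with $d$ polynomial, that is $L$-Lipschitz for $\|\cdot\|_\infty$. The map can be evaluated in polynomial time, and a solution of the instance can be computed in polynomial time from any $x$ with $\|F(x)-x\|_\infty\le\delta_0$. The circuits $S,P$ are used only as subroutines, so the theorem holds with SAT gates if both computations are given the oracle.

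A {\em market} has a set of goods
$$G=\{g_1,\dots,g_D\}\cup\{h_1,\dots,h_D\}\cup Z .$$
It also has a 3-CNF formula, with a set $\mathcal W\subset\{0,1\}^Z$ of satisfying assignments, and linear maps $v:\R^Z\to\R^G$ and $c:\R^Z\to\R$. We require $v^k(w)=w_k$ for $k\in Z$. On $\mathcal W$ we require $v\in[0,1]^G$ and $0\le c\le D+1$, and that $(v^{g_l})_{l\le D}$ takes every value in $\{0,1\}^D$.

A buyer who chooses $w\in\mathcal W$ takes the bundle $v(w)$ and bears the cost $c(w)$. At prices $\pi\in\R^G$ the least total outlay is
$$m(\pi)=\min_{w\in\mathcal W}\big(\pi\cdot v(w)+c(w)\big).$$

{\bf Definition.} A price vector $\pi$ is {\em $\zeta$-clearing} if it vanishes outside $\{g_1,\dots,g_D\}$ and there is $\mu\in\R^G$ such that
\begin{itemize}
\item[(C1)] $m(\pi')\le m(\pi)+(\pi'-\pi)\cdot\mu+\zeta$ whenever $\|\pi'-\pi\|_\infty\le1$;
\item[(C2)] $\mu^{g_l}\ge\mu^{h_l}-\zeta$ if $\pi^{g_l}>-2$, and $\mu^{g_l}\le\mu^{h_l}+\zeta$ if $\pi^{g_l}<0$.
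\end{itemize}
Condition (C1) says that $\mu$ is nearly an average of optimal bundles. Condition (C2) equates input and output, except at extreme prices.

\begin{lemma}
One can construct in polynomial time a market, with polynomially bounded coefficients, and an inverse polynomial $\zeta$, such that every rational $\zeta$-clearing price vector yields a solution of the instance in polynomial time, without the oracle.
\end{lemma}

\begin{proof}
We first make the oracle questions non-adaptive by storing their answers in the fixed point. Averaging over shifted grids, used here to tolerate rounding, is the device of Daskalakis, Goldberg and Papadimitriou (2009) and Chen, Deng and Teng (2009).

a) Let $M\ge(d+2L+3)/\delta_0$ be a polynomially bounded power of $2$, and put $\delta=1/(4M^2)$. For $\sigma=1,\dots,M$, let ${\rm rd}_\sigma$ round each coordinate down to the set $(\sigma+M\mathbb Z)/M^2$, replacing negative results by $0$. It moves points of $[0,1]^d$ by at most $1/M$. On any box of side $2\delta$, all but at most $d$ of these maps are constant.

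Take a polynomial time oracle machine that reads the binary code $z$ of a rounded point, evaluates $F$ there to within $1/M$, and attempts to compute a solution from that point. Arrange that, whatever its input and the answers it receives, it asks exactly $t$ questions and returns a dyadic value in $[0,1]^d$. For a string $o\in\{0,1\}^t$ of answers, let ${\rm out}(z,o)$ be that value. Let ${\rm ans}_j(z,o)$ be the true answer to its $j$th question when the earlier answers are $o_1,\dots,o_{j-1}$.

Write points of a cube $[0,1]^D$ as $x=(x^0,(z^\sigma,o^\sigma)_{\sigma\le M})$, and let $[\,\cdot\,]$ round to the nearest bit. Define $\Psi:[0,1]^D\to[0,1]^D$ by
$$\Psi(x)=\Big(\frac1M\sum_\sigma{\rm out}([z^\sigma],[o^\sigma]),\ \big(\text{code of }{\rm rd}_\sigma(x^0),\ {\rm ans}([z^\sigma],[o^\sigma])\big)_\sigma\Big).$$
Its evaluation needs $Mt$ questions, all determined by $x$. Call $x$ {\em almost fixed} if for every coordinate $l$ there are $x',x''$ within $\delta$ of $x$, for $\|\cdot\|_\infty$, with $\Psi_l(x')\le x_l+\delta$ and $\Psi_l(x'')\ge x_l-\delta$.

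Let $x$ be almost fixed, and let $\sigma$ be such that ${\rm rd}_\sigma$ is constant within $\delta$ of $x^0$. Then $z^\sigma$ is within $\delta$ of the code of ${\rm rd}_\sigma(x^0)$. So $[z^\sigma]$ equals that code throughout the $\delta$-ball around $x$. By induction on $j$, in the same way, $[o^\sigma_j]$ is the correct $j$th answer throughout the ball. At most $d$ values of $\sigma$ are excluded, and therefore
$$\|x^0-F(x^0)\|_\infty\le\delta+(d+L+1)/M .$$
Hence $F$ moves ${\rm rd}_\sigma(x^0)$ by at most $\delta_0$. We can recognise such a $\sigma$ from $x^0$ and replay the machine with the answers $[o^\sigma]$. This gives a solution.

b) Choose polynomially bounded powers of two, $N$ and $1/\kappa$, such that $D/N^2$ and $\kappa(Mt+1)$ are at most $\delta^2/8$. A member $w$ of $\mathcal W$ records in binary:
\begin{itemize}
\item a point $x(w)\in\{0,1/N,\dots,1\}^D$;
\item a claimed answer to each of the $Mt$ questions at $x(w)$, with a satisfying assignment for each claimed ``yes'';
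\item the value $\psi(w)$ that $\Psi$ would take at $x(w)$ if the claims were true;
\item the number $c(w)=\|x(w)\|_2^2+\kappa\cdot(\text{number of claims ``no''})$;
\item the gate values of a circuit that checks all of this.
\end{itemize}
These conditions form a 3-CNF formula. Put $v^{g_l}(w)=x_l(w)$ and $v^{h_l}(w)=\psi_l(w)$. These and $c$ are linear in the bits, so we have a market. Let $\zeta=\kappa\delta/12$.

c) Let $\pi$ be $\zeta$-clearing. Put $\tilde x_l=-\pi^{g_l}/2$, and let $x$ be the point of $[0,1]^D$ nearest to $\tilde x$. Up to a constant, the outlay at $w$ is $\|x(w)-\tilde x\|_2^2+\kappa\cdot(\text{number of claims ``no''})$.

Call $w$ {\em good} if its outlay is at most $m(\pi)+\kappa/2$. A good $w$ makes no false claim, as correcting one would save $\kappa$. So $\psi(w)=\Psi(x(w))$. Comparing with the grid point nearest to $x$ gives
$$\|x(w)-x\|_2^2\le\|x(w)-\tilde x\|_2^2-\|x-\tilde x\|_2^2\le D/N^2+\kappa(Mt+1)\le\delta^2/4 .$$

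For $k\in G$, a minimiser $w$ at the prices $\pi+(\kappa/2)e_k$ is good, and (C1) gives $v^k(w)\le\mu^k+\delta/6$. Using $\pi-(\kappa/2)e_k$ we get a good $w$ with $v^k(w)\ge\mu^k-\delta/6$. In particular $|\mu^{g_l}-x_l|\le2\delta/3$.

If $\pi^{g_l}\le-2$, then $x_l=1\ge\Psi_l(x)$. Otherwise (C2) shows that some good $w$ satisfies
$$\Psi_l(x(w))\le\mu^{h_l}+\delta/6\le\mu^{g_l}+\zeta+\delta/6\le x_l+\delta .$$
The opposite inequality is symmetric, since $\pi^{g_l}\ge0$ means $x_l=0$. So $x$ is almost fixed.
\end{proof}

Next we turn the buyer into a zero-sum game. Its states are $K_0=G\cup\{\star\}$, where the new state $\star$ measures the number of buyers. For $y\in\R^{K_0}$ let $y_G$ be its restriction to $G$. For $\pi\in\R^G$ let $\hat\pi\in\R^{K_0}$ extend $\pi$ by $\hat\pi^\star=-m(\pi)$.

\begin{lemma}
For any polynomially bounded $R$ one can construct in polynomial time matrices $T^k$, $k\in K_0$, with rows $I_0$, columns $J_0$ and polynomially bounded entries, such that the value $u(q)$ of $\sum_kq^kT^k$ has these properties.

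(i) If $y\succeq u$, then $y^\star\ge-m(y_G)$.

(ii) If $\|\pi\|_\infty\le R$, then $\hat\pi\succeq u$.
\end{lemma}

\begin{proof}
Let $\nu=|Z|$ and $I_0=Z\cup\{0\}$. Identify a mixed move $x$ with the vector $w=(\nu x_k)_{k\in Z}$. Every point of $\{0,1\}^Z$ arises in this way. Any function that is affine in $w$ and linear in $q$ is the payoff of some column. Let $\varphi_j(w,q)$, $j\in J_0$, run through the functions
$$\pm\big(q^k-q^\star v^k(w)\big)\quad(k\in G),\qquad\pm q^k(1-w_k)\quad(k\in Z),$$
and, for each clause, $q^\star(1-\text{sum of its literals at }w)$. A literal is read as $w_k$ or $1-w_k$. Let column $j$ pay $-q^\star c(w)-C\varphi_j(w,q)$, with $C$ to be chosen. With $\Phi=\max_j\varphi_j\ge0$ we have
$$u(q)=\max_w\big(-q^\star c(w)-C\Phi(w,q)\big).$$
If $w\in\mathcal W$ and $(q^\star,q_G)=(1,v(w))$, then $\Phi=0$ and $u(q)\ge-c(w)$. This gives (i).

For (ii), fix $w$ and $q$. We have $q^\star w_k|1-w_k|\le(\nu+1)\Phi$. So the nearest $0$-$1$ vector $w^*$ satisfies $q^\star\|w-w^*\|_\infty\le2(\nu+1)\Phi$. If $w^*$ violates a clause, that clause gives $q^\star\le(6\nu+7)\Phi$, and we replace $w^*$ by any member of $\mathcal W$. In both cases $w^*\in\mathcal W$ and $q^\star\|w-w^*\|_\infty\le\nu(6\nu+7)\Phi$. Hence, for a polynomially bounded $C$,
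$$\pi\cdot q_G+q^\star c(w)\ge q^\star\big(\pi\cdot v(w^*)+c(w^*)\big)-C\Phi\ge q^\star m(\pi)-C\Phi .$$
This says that $\hat\pi\cdot q\ge-q^\star c(w)-C\Phi$.
\end{proof}

\section{Hard games of incomplete information on one side}

We embed the market of Lemma 3 in each of the two problems.

{\bf Convention.} In this section payoffs are not normalised, the prior is a vector of masses, and errors are measured in the same units. Each construction has a large parameter $\Lambda$. We write $X\lesssim Y$ if $X\le Y+P/\Lambda$, where $P$ is bounded by a polynomial independent of $\Lambda$ and of the equilibrium considered. We write $X\approx Y$ if this holds both ways, and call $X$ {\em negligible} if $X\approx0$. Finally $\Lambda$ is taken to be a sufficiently large polynomial. Dividing by the largest absolute payoff and by the total mass then gives a normalised game and an inverse polynomial $\eps$.

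\begin{theorem}
{\sc Joint Plan} is $\PN$-hard for inverse polynomial $\eps$, even if only the vector $y$ of an $\eps$-plan has to be returned.
\end{theorem}

\begin{proof}
Take $T$ from Lemma 4 with $R=5$. Let $H$ be at least $5|G|$ and at least the absolute value of every entry of $T$. Add states $\alpha_1,\dots,\alpha_D$, rows $i_1,\dots,i_D$, and two columns $+$ and $-$. Give mass $1$ to $\star$, mass $3H$ to each good, and mass $\Lambda^2$ to each $\alpha_l$. In a state $k\in K_0$ the payoffs are
$$
\begin{array}{c|cc}
A^k&j\in J_0&\pm\\ \hline
i\in I_0&T^k_{ij}&H\\
i_l&-\Lambda&t^k_{l,\pm}
\end{array}
\qquad\qquad
\begin{array}{c|cc}
B^k&j\in J_0&\pm\\ \hline
i\in I_0&-T^k_{ij}&-2H\pm\chi^k\\
i_l&H&-2H\pm\chi^k
\end{array}
$$
Here $t^k_{l,\pm}$ is $\pm4$ for $k=g_l$, is $0$ for $k=h_l$ and for $k\in Z$, and is $-H$ otherwise. The number $\chi^k$ is $1$ on the goods $h_l$, is $-1$ on the goods $g_l$, and is $0$ otherwise. In state $\alpha_l$, Player One gets $0$ in row $i_l$ and $-1$ elsewhere. Player Two gets $0$ in the columns $\pm$ and $-1$ elsewhere.

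For $k\in K_0$ we have $A^k+B^k\le0$. On $\Delta(K_0)$ we have $a^*\ge u$, by using the rows $I_0$, and $b^*\ge-u$, by using the columns $J_0$.

Consider a $\Lambda^{-4}$-plan. We may assume that it has at most $|K|+2$ signals. By (P1), $y^{\alpha_l}\ge0$ and $y|_{K_0}\succeq u\ge-H$. Replace by $0$ every mass $\mu^k_s\le\Lambda^{-2}$, and call $k$ {\em present} in $s$ if its mass is still positive. Then
$$\sum_s\mu_s\approx p,\qquad\mu_s\cdot\gamma_sB\gtrsim\vex b^*(\mu_s),\qquad 0\le y^k-(\gamma_sA)^k\le\Lambda^{-2}\ \text{ for }k\text{ present in }s.$$

a) {\em Signals containing $\alpha_l$.} Call these the $l$-signals. In an $l$-signal the rows other than $i_l$ have probability at most $\Lambda^{-2}$, so no other $\alpha_{l'}$ is present. Let $\tau^+_s,\tau_s^-,\tau_s^0$ be the probabilities of $+$, of $-$ and of $J_0$. Let $n_s$ be the total mass of $K_0$ in $\mu_s$, and put $d_s=\sum_{k\in K_0}\chi^k\mu_s^k$.

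Player Two's payoff from the column $\pm$ is $-2Hn_s\pm d_s$, whatever the row. These functions are linear in $\mu_s$, so $\vex b^*(\mu_s)\ge-2Hn_s+|d_s|$. Therefore
\begin{equation}\label{sign}
(\tau_s^+-\tau_s^-)\,d_s+(3Hn_s-\mu_s^{\alpha_l})\,\tau_s^0\gtrsim|d_s| .
\end{equation}
Some $l$-signal has $\mu_s^{\alpha_l}\ge\Lambda^2/(2|K|+4)$. For that signal (\ref{sign}) makes $\Lambda\tau_s^0$ negligible. From $\gamma_sA\le y$ we obtain
\begin{equation}\label{low}
y^{g_l}\gtrsim-4,\qquad y^{h_l}\gtrsim0,\qquad y^k\gtrsim0\quad(k\in Z).
\end{equation}
Consequently the only goods that can be present in an $l$-signal are $g_l$, $h_l$ and those in $Z$. In particular $d_s=\mu_s^{h_l}-\mu_s^{g_l}$. If some good is present, its payoff and (\ref{low}) give $\Lambda\tau^0_s\lesssim8$. Then $\tau_s^0$ is negligible, and (\ref{sign}) becomes
\begin{equation}\label{br}
(\tau_s^+-\tau_s^-)\,d_s\gtrsim|d_s| .
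\end{equation}

b) {\em The other signals.} These are supported on $K_0$. Let $\mu$ be the sum of their masses. If $\|\pi'\|_\infty\le5$, then $b^*\ge-u$ and Lemma 4(ii) give $\vex b^*(\mu_s)\ge-\mu_s\cdot\hat\pi'$ for each of them. Summing over these signals,
\begin{equation}\label{opt}
\mu\cdot y\approx\sum_s\mu_s\cdot\gamma_sA\le-\sum_s\mu_s\cdot\gamma_sB\lesssim\mu\cdot\hat\pi' .
\end{equation}
Take $\pi'=-5\cdot\one$, for which $-m(\pi')\le5|G|\le H$. With (\ref{low}) and $y^\star\ge-H$, this gives $\|\mu_G\|_1\lesssim2H$. Each good has mass $3H$, so each good is present in some $l$-signal. Therefore $|y^{g_l}|\lesssim4$, and $y^k\approx0$ for all other goods.

Let $\pi^{g_l}$ be $y^{g_l}$ truncated to $[-4,4]$, and let $\pi$ vanish elsewhere. Then $y_G\approx\pi$. Lemma 4(i) gives $y^\star\gtrsim-m(\pi)\ge-(D+1)$. So $\star$ is present in no $l$-signal, and $\mu^\star\approx1$. Now (\ref{opt}) gives
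$$-m(\pi)+\pi\cdot\mu_G\lesssim-m(\pi')+\pi'\cdot\mu_G\qquad(\|\pi'\|_\infty\le5),$$
which implies (C1) for $\mu_G$.

c) {\em Clearing.} The goods $g_l$ and $h_l$ have equal mass, so the sum of $d_s$ over the $l$-signals is $\approx\mu^{g_l}-\mu^{h_l}$.

Suppose $\pi^{g_l}>-2$. If $g_l$ is absent from an $l$-signal, then $d_s\ge0$. If it is present, then $4\tau_s^+-4\tau_s^-\gtrsim-2$. So $\tau_s^+\ge1/5$, and (\ref{br}) gives $d_s\gtrsim0$. Hence $\mu^{g_l}\gtrsim\mu^{h_l}$.

Suppose $\pi^{g_l}<0$. If $h_l$ is absent from an $l$-signal, then $d_s\le0$. If it is present, then $y^{h_l}\approx0$ makes $\Lambda\tau_s^0$ negligible. From $(\gamma_sA)^{g_l}\le y^{g_l}<0$ we get $\tau_s^-\ge1/3$, and (\ref{br}) gives $d_s\lesssim0$. Hence $\mu^{g_l}\lesssim\mu^{h_l}$.

This is (C2). So $\pi$, which is read off from $y$, is $\zeta$-clearing, and Lemma 3 applies.
\end{proof}

In a Neyman game the first stage is played before any free communication. This lets us deal with all equilibria.

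\begin{theorem}
For every $n\ge1$, {\sc Neyman}$_n$ is $\PN$-hard for inverse polynomial $\eps$. This holds even if both players give weight $1/2$ to the first stage and $1/2$ to the long run, and only Player Two's first mixed move in some $\eps$-equilibrium has to be returned.
\end{theorem}

\begin{proof}
We double the payoffs, so that each is the first-stage payoff plus the long-run payoff. Let $R=(D+2)/\zeta$, and take $T$ from Lemma 4 for the bound $R+1$. Let $H$ be at least $R+1$ and at least the absolute value of every entry of $T$.

Add a state $\omega$. Give mass $1$ to $\star$, mass $3H$ to each good, and mass $\Lambda$ to $\omega$. Add rows ``in'', ``out$_k$'' for $k\in G$, and $i_\omega$. Add columns $J_1=\{1,\dots,D\}\times\{1,-1\}$. For $j=(l,\varsigma)\in J_1$ put $\pi_j=\varsigma Re_{g_l}$, with $\pi^\star_j=0$. In a state $k\in K_0$ Player One's payoffs are
$$
\begin{array}{l|cc}
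&j\in J_0&j\in J_1\\ \hline
i\in I_0&T^k_{ij}&H\\
\text{in}&-H&5H-\pi_j^k\\
\text{out}_k\ (\text{if }k\in G)&-H&5H-u(e_k)\\
\text{any other row}&-H&-6H
\end{array}
$$
In these states $B^k=-A^k$ on the columns $J_0$. In a column $(l,\varsigma)$ Player Two gets $-7H$ plus a bonus. The bonus is paid only in the row ``in'', and is $\varsigma$ in state $g_l$, $-\varsigma$ in state $h_l$ and $0$ otherwise. Thus $A^k+B^k\le0$ for $k\in K_0$. In state $\omega$, Player One gets $0$ in row $i_\omega$ and $-1$ elsewhere. Player Two gets $0$ on $J_1$ and $-1$ on $J_0$.

Consider a $1/\Lambda$-equilibrium. Evaluate all limits of expected averages along one free ultrafilter. This makes them linear, leaves the equilibrium payoffs unchanged, and cannot improve a deviation. Let $\tau$ be Player Two's first mixed move, and put $\pi=\sum_{j\in J_1}\tau_j\pi_j$.

For each state $k$ and first move $i$, define:
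\begin{itemize}
\item $\mu_i^k$, the mass of state $k$ that begins with $i$;
\item $f_i^k$, Player One's expected first-stage payoff from $i$;
\item $\ell_i^k$, her long-run payoff after $i$ in the equilibrium;
\item $y_i^k$, the supremum of her long-run payoff after $i$ over all continuations.
\end{itemize}
Put $V^k=\max_i(f_i^k+y_i^k)$ and $z_i^k=V^k-f_i^k$. Her equilibrium condition is
\begin{equation}\label{one}
\sum_{i,k}\mu_i^k\,(z_i^k-\ell_i^k)\le1/\Lambda ,
\end{equation}
and all the terms are non-negative. Below, the vectors $\mu_i,\ell_i,y_i,z_i$ are restricted to $K_0$. For $q\in\Delta(K_0)$ she can repeat an optimal mixed move of $\sum_kq^kT^k$. Hence $z_i\ge y_i\succeq u\ge-H$.

a) {\em The first stage.} As $V^\omega=0$, (\ref{one}) shows that $\omega$ puts mass at most $1/\Lambda$ outside the row $i_\omega$. Player Two can always play in $J_1$. Each unit of $\tau(J_0)$ costs him $\Lambda$ in state $\omega$, while his total payoff from $K_0$ is bounded by a polynomial independent of $\Lambda$. So $\tau(J_0)$ is negligible.

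The row ``in'' now shows that $V^k\gtrsim3H$ for $k\in K_0$. A row covered by the last line of the table yields $\lesssim0$ in total. By (\ref{one}), $k$ puts negligible mass on such rows, which include $i_\omega$. Write $\mu=\mu_{\rm in}$ and $z=z_{\rm in}$.

b) {\em A deviation of Player Two.} Choose vectors $y_i'\succeq u$ for $i\ne i_\omega$. Let him begin with a column of $J_1$ that maximises his expected bonus. After $i_\omega$ he stays in $J_1$. After any other $i$ he uses Blackwell's strategy within $J_0$ to hold Player One to $y'_i$. This is possible because, against $J_0$, the added rows are dominated.

He loses at most $1/\Lambda$ in state $\omega$. In the long run he gets $\gtrsim-\sum_{i\ne i_\omega}\mu_i\cdot y_i'$ from $K_0$. In the equilibrium he gets from $K_0$, in the long run, at most $-\sum_i\mu_i\cdot\ell_i\approx-\sum_{i\ne i_\omega}\mu_i\cdot z_i$. Therefore
$$\Big(\max_l|\mu^{g_l}-\mu^{h_l}|-\frac1R\sum_l\pi^{g_l}(\mu^{g_l}-\mu^{h_l})\Big)+\sum_{i\ne i_\omega}\mu_i\cdot(z_i-y_i')\lesssim0 .$$
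The first bracket is non-negative, and any other term vanishes if we choose $y_i'=z_i$. So the first bracket is negligible, and
\begin{equation}\label{each}
\mu_i\cdot z_i\lesssim\mu_i\cdot y'\qquad\text{for all }i\ne i_\omega\text{ and all }y'\succeq u .
\end{equation}

c) {\em The prices.} For $i\in I_0$ we have $z_i^k\gtrsim2H$ for all $k\in K_0$. Taking $y'=H\one$ in (\ref{each}) shows that these rows have negligible mass. In particular $\mu^\star\approx1$.

For a good $k$ and $i={\rm out}_k$, the table gives $z^k-\pi^k\approx V^k-5H\approx z_i^k-u(e_k)\ge0$. Apply (\ref{each}) with $y'^k=u(e_k)$ and all other coordinates equal to $H$. This $y'$ satisfies $y'\succeq u$, as Player Two can play optimally for state $k$. We find that $\mu^k_i(z^k_i-u(e_k))$ is negligible. Thus $z^k\gtrsim\pi^k$ always, and $z^k\approx\pi^k$ if $\mu^k_{{\rm out}_k}\ge1/2$.

Now apply (\ref{each}) to the row ``in'' with $y'=\hat\pi'$, where $\pi'=\pi-e_k$. Since $z^\star\ge-H$ and $-m(\pi')\le\|\pi'\|_1\le H$, we get $\mu^k\lesssim2H$. The rest of the mass $3H$ goes to out$_k$, up to a negligible amount. So $z_G\approx\pi$, and Lemma 4(i) gives $z^\star\gtrsim-m(\pi)$. By (\ref{each}) and Lemma 4(ii),
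\begin{equation}\label{sup}
m(\pi')\lesssim m(\pi)+(\pi'-\pi)\cdot\mu_G\qquad(\|\pi'\|_\infty\le R+1).
\end{equation}
This implies (C1).

d) {\em Clearing.} Since $m(\pi-e_k)\ge m(\pi)-1$, (\ref{sup}) gives $\mu^k\lesssim1$ for every good. With $\pi'=0$ and $m(0)\ge0$ it gives
$$\sum_l\pi^{g_l}\mu^{g_l}\lesssim m(\pi)\le\sum_l\min(\pi^{g_l},0)+D+1\lesssim\sum_l\pi^{g_l}\mu^{h_l}+D+1 .$$
The first bracket in b) is negligible, so $R\max_l|\mu^{g_l}-\mu^{h_l}|\lesssim D+1$. By the choice of $R$, (C2) holds. So $\pi$, which is read off from $\tau$, is $\zeta$-clearing, and Lemma 3 applies.
\end{proof}

\section{Consequences and an open question}

Theorems 1 to 4 combine as follows.

\begin{corollary}
{\sc Joint Plan}, and {\sc Neyman}$_n$ for each fixed $n\ge1$, are $\PN$-complete, whether $1/\eps$ is written in binary or in unary.
\end{corollary}

Could one dispense with the oracle? Deciding SAT is a problem in $\PN$. Suppose that either of our problems reduced in polynomial time to a total search problem with efficiently checkable solutions. Then unsatisfiability would have short certificates. So, unless NP${}={}$coNP, neither problem reduces to finding an approximate Nash equilibrium of a finite game, or an approximate Borsuk-Ulam point of an efficiently computable map.

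Could one dispense with the fixed point? By Corollary 1, a polynomial time algorithm with a SAT solver for either problem would give one for all of $\PN$. No such algorithm exists in the black box setting, by a standard forcing argument (cf.\ Paris and Wilkie (1985)). Let an oracle specify the arcs of a graph on bit strings, with in-degrees and out-degrees at most one, and with an arc leaving $0$ but none entering it. Successors and predecessors are computable by NP questions about the arcs. Against an algorithm that asks such questions, keep a list of arcs decided to be present or absent. Answer ``yes'' if some graph of this kind consistent with the list allows it, and then add to the list the arcs inspected by one accepting computation. The list stays polynomially long. Whichever vertex the algorithm returns, we can still join it to unused vertices so that it is not a solution.

The hardness of {\sc Joint Plan} for inverse polynomial $\eps$ needs many states. For fixed $|K|$, the grids in part a) of the proof of Lemma 2 have polynomially many relevant points in $1/\eps$, and each can be tested for success. If none succeeds, part e) shows that a plan with a single signal can be found by linear programming. So for fixed $|K|$ an $\eps$-plan can be found in time polynomial in the input length and $1/\eps$.

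One case is not settled here. Hart (1985) showed that a general equilibrium of the undiscounted game may alternate signals and jointly controlled lotteries indefinitely. Theorem 4 allows for such conversations, since they can begin only after the weighted stage. Theorem 3 does not, because a lottery can average over different price vectors. We do not know whether, with no weighted stage at all, long conversations make some equilibrium easier to find than any joint plan.

\section{References}

\begin{description}
\item Aisenberg, J., Bonet, M. L. and Buss, S. (2020), 2-D Tucker is PPA Complete, {\it Journal of Computer and System Sciences} {\bf 108}, 92--103.

\item Aumann, R. and Maschler, M. (1995), {\it Repeated Games with Incomplete Information}, with the collaboration of R. Stearns, M.I.T. Press.

\item Blackwell, D. (1956), An Analog of the Minimax Theorem for Vector Payoffs, {\it Pacific Journal of Mathematics} {\bf 6}, 1--8.

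\item Borgs, C., Chayes, J., Immorlica, N., Kalai, A. T., Mirrokni, V. and Papadimitriou, C. (2010), The Myth of the Folk Theorem, {\it Games and Economic Behavior} {\bf 70}, 34--43.

\item Chen, X., Deng, X. and Teng, S.-H. (2009), Settling the Complexity of Computing Two-Player Nash Equilibria, {\it Journal of the ACM} {\bf 56}, No. 3, Article 14.

\item Daskalakis, C., Goldberg, P. and Papadimitriou, C. (2009), The Complexity of Computing a Nash Equilibrium, {\it SIAM Journal on Computing} {\bf 39}, 195--259.

\item Gr\"otschel, M., Lov\'asz, L. and Schrijver, A. (1988), {\it Geometric Algorithms and Combinatorial Optimization}, Springer.

\item Hart, S. (1985), Nonzero-Sum Two-Person Repeated Games with Incomplete Information, {\it Mathematics of Operations Research} {\bf 10}, 117--153.

\item Hirsch, M., Papadimitriou, C. and Vavasis, S. (1989), Exponential Lower Bounds for Finding Brouwer Fixed Points, {\it Journal of Complexity} {\bf 5}, 379--416.

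\item Kleinberg, R., Korten, O., Mitropolsky, D. and Papadimitriou, C. (2021), Total Functions in the Polynomial Hierarchy, {\it Innovations in Theoretical Computer Science (ITCS 2021)}.

\item Kuhn, H. (1960), Some Combinatorial Lemmas in Topology, {\it IBM Journal of Research and Development} {\bf 4}, 518--524.

\item Littman, M. and Stone, P. (2005), A Polynomial-Time Nash Equilibrium Algorithm for Repeated Games, {\it Decision Support Systems} {\bf 39}, 55--66.

\item Mannor, S. and Tsitsiklis, J. (2009), Approachability in Repeated Games: Computational Aspects and a Stackelberg Variant, {\it Games and Economic Behavior} {\bf 66}, 315--325.

\item Neyman, A. (2026), Robust Optimization in Stochastic Games, arXiv:2611.01151.

\item Papadimitriou, C. (1994), On the Complexity of the Parity Argument and Other Inefficient Proofs of Existence, {\it Journal of Computer and System Sciences} {\bf 48}, 498--532.

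\item Paris, J. and Wilkie, A. (1985), Counting Problems in Bounded Arithmetic, in {\it Methods in Mathematical Logic}, Lecture Notes in Mathematics {\bf 1130}, 317--340.

\item Rubinstein, A. (2018), Inapproximability of Nash Equilibrium, {\it SIAM Journal on Computing} {\bf 47}, 917--959.

\item Simon, R. S., Spie\.z, S. and Toru\'nczyk, H. (1995), The Existence of Equilibria in Certain Games, Separation for Families of Convex Functions and a Theorem of Borsuk-Ulam Type, {\it Israel Journal of Mathematics} {\bf 92}, 1--21.

\item Simon, R. S., Spie\.z, S. and Toru\'nczyk, H. (2002), Equilibrium Existence and Topology in Some Repeated Games with Incomplete Information, {\it Transactions of the American Mathematical Society} {\bf 354}, 5005--5026.

\item Simon, R. S., Spie\.z, S. and Toru\'nczyk, H. (2018), Games of Incomplete Information and Myopic Equilibria, arXiv:1801.02444.

\item Simon, R. S., Spie\.z, S. and Toru\'nczyk, H. (2020), Myopic Equilibria, the Spanning Property, and Subgame Bundles, arXiv:2007.12876.

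\item Sorin, S. (1983), Some Results on the Existence of Nash Equilibria for Non-Zero Sum Games with Incomplete Information, {\it International Journal of Game Theory} {\bf 12}, 193--205.
\end{description}

\end{document}
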